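\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\simp}{simp}

\begin{document}

\title{A Polynomial-Time Approximation Scheme for Fully Adjustable Min-Max-Regret Problems with One Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work minimizes the maximal regret of operating one storage with convex production costs, bounded level and uncertain demand. All nonanticipative policies are admitted, with any information delay. For $T$ periods, interval demands, $L$-Lipschitz costs, and capacities and demands bounded by $B$, a robustly feasible policy with maximal regret at most $(1+\eps)R^*+\eta LB$ is computed in $(2T/\eta)^{O(\eps^{-5})}$ operations, where $R^*$ is the optimal value. For integer data and decisions on a scenario lattice, the additive term disappears, and for fixed $\eps$ the running time is polynomial in the size of the lattice and the magnitude of the data. In this integer lattice setting, the exact problem is shown to be strongly PSPACE-hard. The algorithm rests on lower bounds for the perfect-information cost that are updated period by period, occupy logarithmically many bits, and lose only a fraction $O(\eps)$ of the regret over the whole horizon.
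\end{abstract}

\section{Introduction}

Robust optimization seeks decisions that remain feasible for every scenario of an uncertainty set. Two refinements make such decisions less conservative. Adjustable robustness lets later decisions react to data observed in the meantime \cite{BGGN}. Min-max-regret robustness measures a decision against the best one for the realized scenario \cite{KY}.

Schneider, Krieg, Nowak and K\"ufer \cite{SKNK} combine the two concepts and apply them to the pumps that feed a drinking water tank. They restrict the policy to an affine decision rule and prove convergence of an adaptive discretization algorithm. Their iteration estimates count the vertices of the uncertainty set and the balls needed to cover it, and are thus exponential in the number of periods. Moreover, one stage of their algorithm is a nonconvex maximization. This leaves open whether the pump problem can be solved efficiently with a guarantee, and whether the affine restriction is needed for that.

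For worst-case costs, dynamic programming over the storage level is available \cite{Shapiro}, and affine rules are optimal in one dimension if production costs are linear \cite{BIP}. For regret, Poursoltani and Delage \cite{PD} reformulate two-stage linear problems and identify cases in which affine rules are exact. Multistage regret has been studied for stochastic programs with explicitly given discrete distributions \cite{PDG}, and closed-form solutions exist for one-way trading \cite{Lan}. Work on online storage control determines regret rates relative to a class of fixed policies \cite{AN}, which is a different benchmark. No polynomial-time approximation scheme for the fully adjustable storage problem appears to have been published.

The difficulty is that the storage level does not summarize the past. The perfect-information cost depends on the past through an entire convex function, known as the work function in the theory of online algorithms \cite{BLS}. For a fixed scenario this function is easy to compute; see \cite{Girard} for a recent treatment. As the state of a game, however, it can take exponentially many values. Rounding it in every period is problematic as well, because the errors add up and have to be small relative to the regret, which is a difference of two costs.

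In this paper, the difficulty is resolved for one storage with convex production costs. The main results are the following.
\begin{itemize}
\item For integer data and decisions on a scenario lattice, a policy within a factor $1+\eps$ of the optimal maximal regret is computed in time $N^{O(\eps^{-5})}$. Here $N$ bounds the size of the lattice and the numbers in the input (Theorem~\ref{thm:main}).
\item For real data with interval demands, which includes the pump problem of \cite{SKNK}, the same holds up to an additive error on which the running time depends polynomially (Theorem~\ref{thm:box}). The policy is exactly feasible, and the exponent does not depend on the information delay.
\item In the integer lattice setting, the dependence on $1/\eps$ cannot be made polynomial unless $\mathrm{P}=\mathrm{PSPACE}$ (Theorem~\ref{thm:hard}).
\end{itemize}

Solving a game on a compressed state space is the principle of competitive-ratio approximation schemes for scheduling \cite{GMMW}, and sparse approximations of convex functions are standard in approximate dynamic programming \cite{HKLOS}. The rounding rule used below is Conway's simplest number \cite{Conway}. The new ingredient is a smoothing of the work function that respects its recursion. Together with this rounding rule, it yields a description of logarithmic length whose errors do not accumulate.

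The paper is structured as follows. Section~\ref{sec:problem} states the problem. Section~\ref{sec:algorithm} presents the algorithm and proves its guarantees. Section~\ref{sec:results} compares it with affine decision rules and proves the hardness result. Limitations are discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} concludes.

\section{Problem description}\label{sec:problem}

In period $t=1,\dots,T$, an amount $x_t$ is produced at a convex cost $c_t(x_t)$, and a demand $u_t$ is withdrawn. Write
\[
X_t=\sum_{s\le t}x_s,\qquad D_t=\sum_{s\le t}u_s,\qquad C_t=\sum_{s\le t}c_s(x_s).
\]
A plan $x$ is \emph{feasible} for the scenario $u$ if
\begin{equation}\label{eq:feas}
0\le x_t\le Q_t,\qquad X_t\in J_t:=[a_t+D_t,\;b_t+D_t],\qquad t=1,\dots,T.
\end{equation}
Thus $a_t$ and $b_t$ bound the storage level relative to its initial value. Without loss of generality, $c_t(0)=0$.

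\subsection{Uncertainty sets and policies}

Let $0\le n_1\le\dots\le n_T$ with $n_t\le t$ be given. A \emph{policy} chooses $x_t$ as an arbitrary function of the scenario up to period $n_t$. It is \emph{feasible} if \eqref{eq:feas} holds in every scenario. Throughout, a feasible policy is assumed to exist. Two kinds of instances are considered.

\begin{definition}[Interval instance]
The scenarios form a box $\U=\prod_t[u_t^{\min},u_t^{\max}]$, and decisions are real. Each $c_t$ is $L$-Lipschitz on $[0,Q_t]$, and $B$ bounds all $Q_t$, $|u_t^{\min}|$ and $|u_t^{\max}|$, where $L,B>0$.
\end{definition}

\begin{definition}[Integer instance]
A \emph{scenario lattice} is a directed graph with layers $0,\dots,T$, whose arcs join consecutive layers. Layer $0$ is a single root, and every node lies on a path from the root to layer $T$. These paths are the scenarios. Each node carries a cumulative demand $D_t$, and a policy observes the nodes. All $Q_t,a_t,b_t,D_t$ and all decisions are integers. Each $c_t$ is linear between consecutive integers, with integer slopes. The number $N\ge2$ bounds the number of nodes, $\sum_tQ_t$, and the absolute values of all $a_t,b_t,D_t$ and slopes.
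\end{definition}

The integer points of a box form a lattice with nodes $(t,D_t)$. Budgeted sets are obtained by also recording the used budget in the nodes.

The pump problem of \cite[Section~4]{SKNK} is an interval instance. There, $x_t$ is the total flow, and $c_t(x)$ is the least cost of splitting the flow $x$ among the pumps, which is convex and piecewise quadratic. The tank limits and the terminal condition give $a_t$ and $b_t$. A delay of $\kappa$ periods gives $n_t=\max\{t-\kappa,0\}$.

\subsection{The regret objective}

Let $\phi(u)$ be the least cost of a plan that is feasible for $u$. The problem studied here is
\[
R^*:=\inf_{\text{feasible policies}}\ \sup_{u}\ \bigl(C_T-\phi(u)\bigr).
\]
For a fixed scenario, the work functions are defined by $W_0(0)=0$, $W_0=\infty$ elsewhere, and
\begin{equation}\label{eq:work}
W_t^\circ(X)=\min_{0\le x\le Q_t}\{W_{t-1}(X-x)+c_t(x)\},\qquad
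W_t(X)=\begin{cases}W_t^\circ(X),&X\in J_t,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
Then $\phi(u)=\min W_T$. The first operation merges the slopes of two convex functions in increasing order. In an integer instance, $W_t^\circ$ and $W_t$ are therefore convex, have integer breakpoints, and take their slopes from $c_1,\dots,c_t$. In particular, \eqref{eq:work} may be restricted to integers.

\section{Algorithm}\label{sec:algorithm}

Until Section~\ref{sec:box}, an integer instance is fixed. Let $1/\eps\ge8$ be an integer, and put
\[
\lambda=\frac{\eps^2}{1000},\qquad \nu=\frac{\eps^2\lambda}{512},\qquad M=\lceil 4N^2/\nu\rceil .
\]
All costs are multiplied by $M$, which scales every regret by the same factor. Let $P$ be the smallest power of two with $P\ge MN$. The elements of $\Pc:=\Z\cap[-P,P]$ are called \emph{prices}.

The algorithm solves a game in which the planner chooses, besides the production, a lower bound $V_t$ on $W_t$. It starts with $V_0(X)=P|X|$ and takes $V_t$ from a finite set $\V_t$ of functions, which is constructed in Lemma~\ref{lem:code}. Validity of the bounds is enforced by a local test.

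\begin{definition}[Succession criterion]
A function $V'$ \emph{may succeed} $V$ at a node of layer $t$ if
\begin{equation}\label{eq:succ}
V'(X)\le V(X-x)+c_t(x)\qquad\text{for all integers }X\in J_t\text{ and }0\le x\le Q_t .
\end{equation}
\end{definition}

The game has $2T$ events, namely the observations of the layers $1,\dots,T$ and the decisions $x_1,\dots,x_T$. They are ordered such that exactly $n_t$ observations precede the decision $x_t$. A state $(v,X,V)$ consists of the last observed node, the cumulative production decided so far, and the current lower bound. If event $i$ is the decision $x_t$, set
\begin{equation}\label{eq:dec}
F_i(v,X,V)=\min_x\ \{c_t(x)+F_{i+1}(v,X+x,V)\}.
\end{equation}
Here $x$ runs over the integers in $[0,Q_t]$ with $X+x\in J_t$ at every node of layer $t$ that is reachable from $v$. If event $i$ is the observation of layer $t$, set
\begin{equation}\label{eq:obs}
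F_i(v,X,V)=\max_{v'}\ \min_{V'}\ F_{i+1}(v',X,V').
\end{equation}
Here $v'$ runs over the successors of $v$, and $V'$ over the elements of $\V_t$ that may succeed $V$ at $v'$. Empty minima are $\infty$. The terminal values are
\begin{equation}\label{eq:term}
F_{2T+1}(v,X,V)=-\min\{V(X'):X'\in J_T\cap\Z\}.
\end{equation}

\begin{algorithm}[H]
\caption{Approximation scheme for fully adjustable min-max regret.}\label{alg}
\begin{algorithmic}[1]
\State List the sets $\V_1,\dots,\V_T$ of Lemma~\ref{lem:code}
\State Evaluate \eqref{eq:term} for all final states
\For{$i=2T,\dots,1$}
\State Evaluate \eqref{eq:dec} or \eqref{eq:obs} for all states and store the minimizers
\EndFor
\State Return $F:=F_1(\text{root},0,V_0)$ and the policy that follows the stored minimizers
\end{algorithmic}
\end{algorithm}

\subsection{Construction of the lower bounds}

Fix a scenario and an integer plan that is feasible for it. The aim is to find functions $V_t$ with short descriptions that satisfy \eqref{eq:succ} and overestimate the regret of this plan only slightly. The construction first smooths the work function, then places a corridor around its conjugate, and finally rounds within the corridor.

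A \emph{gain function} is a concave function $\gamma:\R\to\R\cup\{-\infty\}$ with the following properties. Its domain is a subinterval of $[-N,N]$ that contains $0$ and has integer endpoints. It is linear between consecutive integers, and its slopes are multiples of $M$ in $[-P,P]$. The relevant examples are
\[
\gamma_t(y)=C_t-W_t(X_t+y),\qquad \gamma^\circ_t(y)=C_t-W_t^\circ(X_t+y).
\]
The regret of the plan is $\max\gamma_T$. For a gain function $\gamma$, define
\begin{equation}\label{eq:smooth}
\Gamma(y)=(1-\eps)\gamma(y)+2\eps\int_0^1\gamma(\xi y)\,d\xi,\qquad
G(p)=\max_y\{\Gamma(y)+py\}\quad(p\in\R).
\end{equation}
The function $G$ is finite and convex, and its subgradients are the maximizers in \eqref{eq:smooth}.

Let $p^+=-\gamma'(0+)$, or $p^+=P$ if the domain has no positive point. Likewise, let $p^-=-\gamma'(0-)$, or $p^-=-P$. The functions $\Gamma$ and $\gamma$ have the same one-sided derivatives at $0$. Hence $G$ attains its minimum $\Gamma(0)=(1+\eps)\gamma(0)$ on $[p^-,p^+]$. Definitions and arguments are given below for $p>p^+$. Those for $p<p^-$ follow by replacing $(y,p)$ with $(-y,-p)$.

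For $y>0$ in the domain, put
\[
q(y)=\frac{2}{y^2}\int_0^y r\,\bigl(-\gamma'(r)\bigr)\,dr .
\]
This weighted mean of $-\gamma'$ is nondecreasing in $y$ and at least $p^+$. A point $y>0$ is a maximizer in \eqref{eq:smooth} if and only if
\begin{equation}\label{eq:opt}
p=(1-\eps)\theta+\eps q(y)\qquad\text{for some subgradient $\theta$ of $-\gamma$ at $y$.}
\end{equation}
In that case $q(y)\le p\le\theta$. The first lemma shows that the slope of $G$ varies slowly on the length scale $p-q(y)$.

\begin{lemma}\label{lem:reg}
Let the domain of $\gamma$ contain a positive point, and let $p>p^+$. Then the maximizer $y_p$ in \eqref{eq:smooth} is unique and lies in $[1,N]$. The number $\ell_p:=p-q(y_p)$ lies in $(0,p-p^+]$. Moreover:
\begin{enumerate}
\item[(a)] If $0<\beta\le\frac12$ and $|p'-p|\le\beta\eps\ell_p/2$, then $|y_{p'}-y_p|\le\beta y_p$ and $|\ell_{p'}-\ell_p|\le\ell_p/4$.
\item[(b)] To the left of $p-5\ell_p$, all slopes of $G$ are at most $y_p/2$.
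\item[(c)] For $p'\ge p$, it holds that $y_{p'}^3\ell_{p'}\ge y_p^3(\ell_p+p'-p)$.
\item[(d)] If $\ell_p<1/\nu$, then $G$ is linear on $[p^+,p+1]$, and $\ell_{p'}=p'-p^+$ for $p'\in(p^+,p+1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The concave function $\Gamma(y)+py$ is strictly increasing on $[0,1]$, so every maximizer $y$ is at least $1$. With $\theta$ from \eqref{eq:opt} and $q=q(y)$, the number $\ell=p-q\le p-p^+$ satisfies
\begin{equation}\label{eq:ell}
\ell=(1-\eps)(\theta-q)=\frac{2(1-\eps)}{y^2}\int_0^y r\,(\theta+\gamma'(r))\,dr\ \ge\ \frac{(1-\eps)(p-p^+)}{N^2}>0 .
\end{equation}
Here it is used that the integrand is nonnegative and that $-\gamma'=p^+$ on $(0,1)$.

Let $p'\ge p$ have a maximizer $y'\ge y$, with corresponding $\theta',q',\ell'$, and put $\rho=y/y'$. Then $\theta\le\theta'$, and
\begin{equation}\label{eq:mean}
q'=\rho^2q+(1-\rho^2)\bar\theta\qquad\text{for some }\bar\theta\in[\theta,\theta'].
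\end{equation}
Together with \eqref{eq:opt}, this gives
\begin{equation}\label{eq:lip}
(1-\rho^2)\,\ell\ \le\ q'-q\ \le\ (p'-p)/\eps,\qquad\text{and hence}\qquad|\ell'-\ell|\le(p'-p)/\eps .
\end{equation}
The case $p'=p$ shows uniqueness.

In (a), $p'>p^+$ holds because $\ell_p\le p-p^+$, and \eqref{eq:lip} gives the bound on $\ell_{p'}$. The ratio $\rho$ of the smaller to the larger maximizer then satisfies $1-\rho^2\le2\beta/3$. This implies $1/\rho\le1+\beta$.

For (b), the integral in \eqref{eq:ell} shows $\theta-q(y/2)\le4(\theta-q)\le5\ell$. By \eqref{eq:opt}, a point at which $G$ has a slope above $y/2$ is at least $q(y/2)$, and $q(y/2)\ge p-5\ell$.

For (c), \eqref{eq:mean} gives $\theta'-q'\ge\rho^2(\theta'-q)$. Since $(1-\eps)\theta'=(1-\eps)p'+\eps\ell'$, it follows that
\[
\ell'\ge\rho^2\bigl[(1-\eps)(p'-q)+\eps\ell'\bigr]\ge\rho^2(p'-q)^{1-\eps}(\ell')^{\eps}.
\]
Thus $\ell'\ge\rho^{2/(1-\eps)}(p'-q)\ge\rho^3(\ell+p'-p)$.

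In (d), \eqref{eq:ell} gives $p-p^+\le M/2$. Let $y_1$ be the largest number such that $\gamma$ is linear on $[0,y_1]$. Then $q(y_1)=p^+$, and every $\theta\in[p^+,p^++M]$ is a subgradient of $-\gamma$ at $y_1$. By \eqref{eq:opt}, $y_1$ is the maximizer for all $p'\in(p^+,p^++(1-\eps)M]$, and this interval contains $p+1$.
\end{proof}

Next, the corridor is defined. For a price $p$, let $d(p)=\gcd(p,P)$, which is a power of two, and put
\[
m(p)=\min_{|x|\le d(p)}\Bigl\{\bigl(\tfrac12-\lambda\bigr)G(p+x)+\bigl(\tfrac12+\lambda\bigr)G(p-x)\Bigr\},\qquad g(p)=G(p)-m(p)\ge0 .
\]
The endpoints of the corridor at $p$ are
\begin{equation}\label{eq:corridor}
\underline z=(1+\eps)G-\eps g=G+\eps m,\qquad
\overline z=(1+\eps)G-\tfrac\eps2 g=G+\tfrac\eps2(G+m).
\end{equation}
Both are at least $(1+\eps)^2\gamma(0)$, with equality on $[p^-,p^+]$. Elsewhere, the corridor lies markedly below $(1+\eps)G$ only at prices that are divisible by a large power of two.

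\begin{lemma}\label{lem:gap}
For every price $p>p^+$,
\[
\lambda y_p\min\{d(p),\lambda\eps\ell_p/2\}\ \le\ g(p)\ \le\ 2\lambda y_p\min\{d(p),5\ell_p\}.
\]
\end{lemma}

\begin{proof}
The number $g(p)$ is the maximum over $|x|\le d(p)$ of the concave function
\begin{equation}\label{eq:f}
f(x)=G(p)-\bigl(\tfrac12-\lambda\bigr)G(p+x)-\bigl(\tfrac12+\lambda\bigr)G(p-x).
\end{equation}
It satisfies $f(0)=0$ and $f'(0)=2\lambda y_p$, so $f(x)\le2\lambda y_px$. For $x>5\ell_p$, its slope is at most $(\frac12+\lambda)y_p/2-(\frac12-\lambda)y_p<0$ by Lemma~\ref{lem:reg}(b). This proves the upper bound. For $0\le x\le\lambda\eps\ell_p/2$, Lemma~\ref{lem:reg}(a) shows that the slope of $f$ is at least
\[
(\tfrac12+\lambda)(1-\lambda)y_p-(\tfrac12-\lambda)(1+\lambda)y_p=\lambda y_p .
\]
This proves the lower bound.
\end{proof}

The \emph{order} of a real number is the supremum of all $j\in\Z$ such that it is a multiple of $2^j$. Between two distinct numbers of the same finite order lies one of higher order. Hence a compact interval $I$ of positive length contains a unique number of highest order, denoted by $\simp I$. For a one-point interval, $\simp I$ is that point.

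\begin{lemma}\label{lem:simp}
If $I$ has length at least $2^j$, then $\simp I$ is a multiple of $2^j$. Further, $\simp[a,b]\le\simp[a',b']$ whenever $a\le a'$ and $b\le b'$.
\end{lemma}

\begin{proof}
An interval of length at least $2^j$ contains a multiple of $2^j$. If the second claim failed, both numbers would lie in both intervals, and each would have higher order than the other.
\end{proof}

The rounding is carried out relative to the offset
\[
\Psi_t(p)=C_t-pX_t+\sum_{s\le t}\ \max_{0\le x\le Q_s}\{px-c_s(x)\}.
\]
It depends on the plan only through the two integers $C_t$ and $X_t$, and it does not depend on the scenario. With the corridor of $\gamma_t$, define
\begin{equation}\label{eq:z}
z_t(p)=\Psi_t(p)+\simp\bigl[\underline z_t(p)-\Psi_t(p),\ \overline z_t(p)-\Psi_t(p)\bigr],\qquad
Z_t(y)=\min_{p\in\Pc}\{z_t(p)-py\}.
\end{equation}
The objects $G_t^\circ,m_t^\circ,z_t^\circ,Z_t^\circ$ are defined in the same way from $\gamma_t^\circ$, with the same offset $\Psi_t$. The desired lower bound is
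\begin{equation}\label{eq:V}
V_t(X)=C_t-Z_t(X-X_t).
\end{equation}
For $t=0$, this is $P|X|$. Note that $V_t$ is computed from the exact work function and not from $V_{t-1}$. The next two lemmas show that \eqref{eq:succ} holds nevertheless. They correspond to the two operations in \eqref{eq:work}.

\begin{lemma}\label{lem:prod}
Let $\chi(x)=c_t(x_t)-c_t(x_t+x)$ for $0\le x_t+x\le Q_t$. Then $Z_t^\circ(y+x)\ge Z_{t-1}(y)+\chi(x)$ for all such $x$ and all $y\in\R$.
\end{lemma}

\begin{proof}
By \eqref{eq:work}, $\gamma_t^\circ(y+x)\ge\gamma_{t-1}(y)+\chi(x)$. Since $\chi$ is concave and $\chi(0)=0$, it follows for $\xi\in[0,1]$ that
\[
\gamma_t^\circ(\xi(y+x))\ge\gamma_{t-1}(\xi y)+\xi\chi(x).
\]
Because $(1-\eps)+2\eps\int_0^1\xi\,d\xi=1$, this yields $\Gamma_t^\circ(y+x)\ge\Gamma_{t-1}(y)+\chi(x)$. Hence $G_t^\circ\ge G_{t-1}+\psi$ on $\R$, where
\[
\psi(p):=\max_x\{\chi(x)+px\}=\Psi_t(p)-\Psi_{t-1}(p)\ge0 .
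\]
In particular, $m_t^\circ\ge m_{t-1}$. By \eqref{eq:corridor}, both endpoints of the corridor increase by at least $\psi(p)$, so neither decreases relative to the offset. Lemma~\ref{lem:simp} gives
\[
z_t^\circ(p)\ge z_{t-1}(p)+\psi(p)\ge z_{t-1}(p)+\chi(x)+px .
\]
Subtracting $p(y+x)$ and minimizing over $p$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:level}
If $X_t+y\in J_t$, then $Z_t(y)\ge Z_t^\circ(y)$.
\end{lemma}

\begin{proof}
The index $t$ is omitted, and $y_p,\ell_p,g$ refer to $\gamma$. For $y=0$, both sides equal $(1+\eps)^2\gamma(0)$. By symmetry, let $y>0$. On $[0,y]$, it holds that $\gamma=\gamma^\circ$ and hence $\Gamma=\Gamma^\circ$. Let the price $p$ minimize $z(p)-py$. It suffices to show $z(p)\ge z^\circ(p)$.

The function $z$ is minimal at $p^+$, so $p\ge p^+$. The price $p^+$ is the same for $\gamma$ and $\gamma^\circ$, and $z(p^+)=z^\circ(p^+)$. Thus, let $p>p^+$.

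First, it is shown that
\begin{equation}\label{eq:inside}
(1+\eps/4)\,y_p<y .
\end{equation}
Put $k=\max\{1,\lfloor\eps^2\ell_p/8\rfloor\}\ge\eps^2\ell_p/16$. On $(p-k,p)$, the slopes of $G$ are at least $(1-\eps/4)y_p$. This follows from Lemma~\ref{lem:reg}(a) if $\eps^2\ell_p\ge8$, and from Lemma~\ref{lem:reg}(d) otherwise. In both cases, $p-k\ge p^+$. By \eqref{eq:corridor} and Lemma~\ref{lem:gap},
\begin{align*}
z(p)-z(p-k)&\ge(1+\eps)\bigl(G(p)-G(p-k)\bigr)-\eps g(p)\\
&\ge(1+\eps/2)\,y_pk-10\eps\lambda y_p\ell_p\ >\ (1+\eps/4)\,y_pk .
\end{align*}
The left-hand side is at most $yk$ by the choice of $p$. This proves \eqref{eq:inside}.

Now let $x>0$ be the smallest maximizer of the function $f$ from \eqref{eq:f} over $[-d(p),d(p)]$. For almost every $x'\in(0,x)$, it holds that $f'(x')>0$, that is,
\[
\bigl(\tfrac12+\lambda\bigr)G'(p-x')>\bigl(\tfrac12-\lambda\bigr)G'(p+x').
\]
Also, $G'(p-x')\le y_p\le G'(p+x')$. Both slopes are therefore positive and smaller than $\frac{1+2\lambda}{1-2\lambda}y_p$, which is less than $y$ by \eqref{eq:inside}. A maximizer in \eqref{eq:smooth} that lies in $(0,y)$ is a local, and hence global, maximizer for $\Gamma^\circ$ as well. Consequently, $G=G^\circ$ almost everywhere on $[p-x,p+x]$, and by continuity everywhere on this interval. This gives $G(p)=G^\circ(p)$ and $m(p)\ge m^\circ(p)$. Now \eqref{eq:corridor} and Lemma~\ref{lem:simp} imply $z(p)\ge z^\circ(p)$.
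\end{proof}

It remains to show that $V_t$ has a short description. Let $\K_t$ consist of $p^-$, $p^+$ and all prices $p\notin[p^-,p^+]$ with $d(p)>\nu\ell_p$, where these quantities refer to $\gamma_t$. Since $\ell_p\le2P$, the prices $\pm P$ belong to $\K_t$.

\begin{lemma}\label{lem:hide}
For every $y\in\R$, the minimum in \eqref{eq:z} is attained in $\K_t$.
\end{lemma}

\begin{proof}
On $[p^-,p^+]$, the function $z=z_t$ is constant, so only the endpoints are needed. Let $p>p^+$ be a price with $d(p)\le\nu\ell_p$. It is shown that $z(p)$ lies strictly above a chord of $z$, so that $p$ is never a minimizer.

Put $\beta=\eps\lambda/8$, and let $\delta$ be the power of two in $(16\nu\ell_p,32\nu\ell_p]$. Then $16d(p)<\delta\le\beta\eps\ell_p/2$. Let $\alpha<p<\alpha+\delta$ be the neighboring multiples of $\delta$. Both are prices in $(p^+,P]$, and $d$ is at least $\delta$ at both. By Lemmas~\ref{lem:reg}(a) and~\ref{lem:gap}, $g$ is at least $\lambda y_p\delta/2$ at both. Hence, at these two prices,
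\[
z\le(1+\eps)G-\eps\lambda y_p\delta/4 .
\]
The slopes of $G$ on $[\alpha,\alpha+\delta]$ differ by at most $2\beta y_p$. Thus the chord of $G$ exceeds $G(p)$ by at most $\beta y_p\delta/2$. At $p$, the chord of $z$ is therefore at most
\[
(1+\eps)G(p)+\beta y_p\delta-\eps\lambda y_p\delta/4=(1+\eps)G(p)-\eps\lambda y_p\delta/8 .
\]
On the other hand, Lemma~\ref{lem:gap} gives $z(p)\ge(1+\eps)G(p)-2\eps\lambda y_pd(p)$, which is strictly larger.
\end{proof}

\begin{lemma}\label{lem:code}
For each $t$, a set $\V_t$ of maxima of affine functions with rational coefficients can be listed in time $N^{O(\eps^{-5})}$ such that $\V_t$ contains the function \eqref{eq:V} for every scenario and every integer plan feasible for it.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hide}, $V_t$ is determined by $C_t$, $X_t$ and the pairs $(p,z_t(p))$ with $p\in\K_t$. These data are encoded in $O(\eps^{-5}\log N)$ bits. Only the prices to the right of $p^+$ are discussed. The first of them is $p^++1$, and Lemma~\ref{lem:reg}(d) gives $\ell_p\ge1$ for all of them.

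Let $p<p'$ be consecutive elements of $\K_t$ in $(p^+,P]$. It is claimed that
\begin{equation}\label{eq:neighbors}
\nu\ell_p/2\le p'-p\le\ell_p,\qquad \ell_p/2\le\ell_{p'}\le2\ell_p,\qquad y_p\le y_{p'}\le2y_p .
\end{equation}
If $\ell_p<1/(2\nu)$, then Lemma~\ref{lem:reg}(d) gives $\ell_{p+1}=\ell_p+1<1/\nu$. Hence $p'=p+1$, and \eqref{eq:neighbors} holds. Otherwise, let $\delta>1$ be the power of two in $(2\nu\ell_p,4\nu\ell_p]$. By Lemma~\ref{lem:reg}(a) with $\beta=\frac12$, the first multiple of $\delta$ after $p$ belongs to $\K_t$. Thus $p'-p\le4\nu\ell_p$, and the same lemma gives the bounds on $\ell_{p'}$ and $y_{p'}$. Finally, $p'-p\ge\min\{d(p),d(p')\}\ge\nu\ell_p/2$.

By \eqref{eq:neighbors} and Lemma~\ref{lem:reg}(c), the quantity $y_p^3\ell_p$ grows by a factor of at least $1+\nu/2$ from $p$ to $p'$. It lies in $[1,2N^3P]$. Therefore,
\[
|\K_t|=O\bigl(\nu^{-1}\log(NP)\bigr)=O\bigl(\eps^{-4}\log(N/\eps)\bigr).
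\]

For $p\in\K_t$ with $p>p^+$, let $i,j\in\Z$ be maximal with $2^i\le\nu\ell_p$ and $2^j\le\eps\lambda\nu y_p\ell_p/2$. Then $p$ is a multiple of $2^i$. By Lemma~\ref{lem:gap}, the corridor at $p$ has length $\eps g(p)/2\ge2^j$. So $z_t(p)-\Psi_t(p)$ is a multiple of $2^j$ by Lemma~\ref{lem:simp}. With $i',j'$ defined for $p'$ in the same way, record the four integers
\[
i'-i,\qquad j'-j,\qquad\Bigl\lfloor\frac{p'-p}{2^{i'}}\Bigr\rfloor,\qquad\Bigl\lfloor\frac{z_t(p')-z_t(p)}{2^{j'}}\Bigr\rfloor .
\]
Given $(p,z_t(p),i,j)$, they determine $p'$ by the first divisibility property. They then determine $z_t(p')$ by the second one, because $\Psi_t(p')$ can be computed from $C_t$, $X_t$ and $p'$. By \eqref{eq:corridor}, \eqref{eq:neighbors} and Lemma~\ref{lem:gap}, $|z_t(p')-z_t(p)|\le5y_p\ell_p$. Hence all four integers are $\eps^{-O(1)}$ in absolute value and take $O(\log(1/\eps))$ bits.

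The code is preceded by $C_t$, $X_t$, $\gamma_t(0)$, $p^\pm$ and the number of prices on each side. This fixes $z_t(p^\pm)=(1+\eps)^2\gamma_t(0)$. For the first price $p^++1$, the exponents $i,j$ and the integer $\lfloor(z_t(p^++1)-z_t(p^+))/2^j\rfloor$ are written out in full, and likewise on the left. These are constantly many integers of absolute value $(N/\eps)^{O(1)}$. The total length is
\[
O\bigl(\eps^{-4}\log(N/\eps)\log(1/\eps)\bigr)=O(\eps^{-5}\log N).
\]
The set $\V_t$ is obtained by decoding all bit strings of this length and discarding those that do not yield prices in $\Pc$. Decoding one string takes time polynomial in $N/\eps$.
\end{proof}

\subsection{Accuracy and running time of the algorithm}

With these lemmas, the guarantee for Algorithm~\ref{alg} can be proven.

\begin{theorem}\label{thm:main}
For every integer instance and every $\eps\in(0,1]$, a feasible policy and a number $F$ with
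\[
R^*\ \le\ \max_u\,\bigl(C_T-\phi(u)\bigr)\ \le\ F\ \le\ (1+\eps)R^*
\]
can be computed deterministically in time $N^{O(\eps^{-5})}$. Here $C_T$ is the cost of that policy.
\end{theorem}

\begin{proof}
It suffices to treat integers $1/\eps\ge8$ and to obtain the factor $(1+\eps)^2$. Three statements are shown:
\begin{enumerate}
\item The value returned by Algorithm~\ref{alg} satisfies $F\le(1+\eps)^2R^*$.
\item The returned policy is feasible and has maximal regret at most $F$.
\item The running time is $N^{O(\eps^{-5})}$.
\end{enumerate}

For the first statement, fix an optimal policy. Let the planner produce according to it and answer the observation of layer $t$ with the function $V_t$ from \eqref{eq:V}. This function depends only on $D_1,\dots,D_t$ and $x_1,\dots,x_t$. As $n_s\le t$ for $s\le t$, all of these are determined at that moment, even if some of the decisions are executed later. By Lemma~\ref{lem:code}, $V_t\in\V_t$.

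Let $X\in J_t$ and $0\le x\le Q_t$. Lemmas~\ref{lem:level} and~\ref{lem:prod} give
\[
Z_t(X-X_t)\ \ge\ Z_t^\circ(X-X_t)\ \ge\ Z_{t-1}(X-x-X_{t-1})+c_t(x_t)-c_t(x).
\]
By \eqref{eq:V}, this is $V_t(X)\le V_{t-1}(X-x)+c_t(x)$. So the succession criterion holds, and all moves are admissible. At the end, for every $X$,
\[
C_T-V_T(X)\le z_T(0)\le(1+\eps)G_T(0)\le(1+\eps)^2\max\gamma_T=(1+\eps)^2\bigl(C_T-\phi(u)\bigr).
\]
Thus the total payoff is at most $(1+\eps)^2R^*$ in every scenario. The recursion computes the value of a finite game with perfect information, and this value is at most the worst payoff of any strategy.

For the second statement, $F$ is finite, so the stored minimizers exist along every scenario. The restriction on $x$ in \eqref{eq:dec} ensures feasibility. Since $V_0\le W_0$, induction with \eqref{eq:work} and \eqref{eq:succ} shows that every selected function $V_t$ is at most $W_t$ on $\Z$. Hence $\min_{J_T\cap\Z}V_T\le\phi(u)$, and
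\[
C_T-\phi(u)\le C_T-\min_{J_T\cap\Z}V_T\le F .
\]

Finally, each event has at most $N(N+1)\max_t|\V_t|$ states. Each state has at most $(N+1)\max_t|\V_t|$ transitions, and each transition is tested by polynomially many comparisons. Lemma~\ref{lem:code} gives the running time.
\end{proof}

\subsection{Application to interval-shaped uncertainty sets}\label{sec:box}

An interval instance is reduced to an integer instance by rounding. The following lemma removes the small violations of the level bounds that this causes.

\begin{lemma}\label{lem:repair}
In an interval instance, let a policy $\hat x$ respect the capacities and violate the level bounds by at most $\sigma$. Then there is a feasible policy $x$ with $|X_t-\hat X_t|\le\sigma$ for all $t$ and all scenarios. It is obtained from $\hat x$ with polynomially many operations.
\end{lemma}

\begin{proof}
The numbers
\begin{align*}
\underline X_t&=\max_{s\ge t}\Bigl\{a_s+D_{n_t}+\sum_{r=n_t+1}^su_r^{\max}-\sum_{r=t+1}^sQ_r\Bigr\},&
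\overline X_t&=\min_{s\ge t}\Bigl\{b_s+D_{n_t}+\sum_{r=n_t+1}^su_r^{\min}\Bigr\}
\end{align*}
are known when $x_t$ is chosen. Continuing the observed demands by maximal or by minimal ones shows $\underline X_t-\sigma\le\hat X_t\le\overline X_t+\sigma$. The same argument for a feasible policy shows that $[\underline X_t,\overline X_t]$ is nonempty, and that it meets $[0,Q_1]$ for $t=1$. Moreover, $\underline X_t\le\underline X_{t-1}+Q_t$ and $\overline X_t\ge\overline X_{t-1}$.

Let $X_t$ be the projection of $\hat X_t$ onto $[\underline X_t,\overline X_t]\cap[X_{t-1},X_{t-1}+Q_t]$. By induction, this intersection is nonempty. Also by induction, $\hat X_t$ is within distance $\sigma$ of both intervals, and hence of their intersection. Feasibility follows from $[\underline X_t,\overline X_t]\subseteq J_t$.
\end{proof}

\begin{theorem}\label{thm:box}
For every interval instance and all $\eps,\eta\in(0,1]$, a feasible policy with maximal regret at most
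\[
(1+\eps)R^*+\eta LB
\]
can be computed, and evaluated on any scenario, with $(2T/\eta)^{O(\eps^{-5})}$ arithmetic operations, roundings and evaluations of the costs $c_t$.
\end{theorem}

\begin{proof}
Choose the units of quantity and cost such that $B=72T^2/\eta$ and $L=12T/\eta$. The level bounds may be truncated to $[-2TB,2TB]$ without changing \eqref{eq:feas}. Define an integer instance with capacities $\lfloor Q_t\rfloor$, level bounds $\lfloor a_t\rfloor-T$ and $\lceil b_t\rceil+T$, and integer demands between $\lfloor u_t^{\min}\rfloor$ and $\lfloor u_t^{\max}\rfloor$. Its cost in period $t$ has slope $\lfloor c_t(i)-c_t(i-1)\rfloor$ on $[i-1,i]$. At integers, this cost lies between $c_t-B$ and $c_t$. One can take $N=O(T^4/\eta)$. Put $E=TB+6T^2L$, so that $6E=\eta LB$.

Let $u$ and $\hat u$ be scenarios of the two instances with $0\le u_t-\hat u_t<1$ for all $t$. Rounding down each $x_t$ turns a plan that is feasible for $u$ into one that is feasible for $\hat u$, at an extra cost of at most $TL\le E$. Conversely, a plan that is feasible for $\hat u$ violates the original bounds for $u$ by at most $\sigma=2T+1$. The repair of Lemma~\ref{lem:repair} changes each $x_t$ by at most $2\sigma\le6T$, so the total extra cost is at most $E$. Applying the lemma to the uncertainty set $\{u\}$ shows that the two perfect-information costs differ by at most $E$.

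A policy for the interval instance is transferred by feeding it $u_t=\max\{\hat u_t,u_t^{\min}\}$ and rounding down. Hence the integer instance has a feasible policy, and its optimal value is at most $R^*+2E$. The policy of Theorem~\ref{thm:main} is transferred back by feeding it $\hat u_t=\lfloor u_t\rfloor$ and applying Lemma~\ref{lem:repair}. The resulting maximal regret is at most $(1+\eps)(R^*+2E)+2E\le(1+\eps)R^*+6E$.
\end{proof}

\section{Results}\label{sec:results}

This section relates the scheme to affine decision rules and examines whether its dependence on $\eps$ can be polynomial.

\subsection{Comparison with affine decision rules}

Affine rules are policies. Hence the bound of Theorem~\ref{thm:box} also holds with the optimal value of the affine problem of \cite{SKNK} in place of $R^*$. Conversely, affine rules do not approximate $R^*$ within any factor, already in the pump model.

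To see this, let $T=3$, $\kappa=1$, $Q_t=2$ and $c_t(x)=e_t(x^2+x)$ with $e=(5,1,3)$. Let $u_1\in[0,2]$ and $u_2=u_3=0$. The tank has unit area, level bounds $0$ and $8$, and initial level $2$, which has to be reached again at the end. The only restrictive level constraint is $x_1+x_2+x_3\ge u_1$. Comparing marginal costs gives the perfect-information solution
\[
x_1^*=0,\qquad x_3^*=\max\{0,(u_1-1)/4\},\qquad x_2^*=u_1-x_3^* .
\]
This is a policy, so $R^*=0$. By strong convexity, the regret of a feasible plan is at least $3(x_3-x_3^*)^2$. An affine rule misses $x_3^*$ by at least $1/16$ for one of the values $u_1\in\{0,1,2\}$. Its maximal regret is therefore at least $3/256$.

\subsection{Dependence on the accuracy}

\begin{theorem}\label{thm:hard}
For integer instances on scenario lattices, deciding whether $R^*\le R_0$ for a given integer $R_0$ is PSPACE-hard. This holds even with linear costs, no delay and numbers encoded in unary. Unless $\mathrm{P}=\mathrm{PSPACE}$, no algorithm approximates $R^*$ within a factor $1+\eps$ in time polynomial in $N$ and $1/\eps$.
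\end{theorem}

\begin{proof}
Deciding the truth of a quantified Boolean formula in conjunctive normal form is PSPACE-complete \cite{SM}. Let such a formula have $n$ variables and, after duplicating clauses, $2^k$ clauses. Put $K=3n$, and let $H$ be the total capacity of all periods constructed below. Unless stated otherwise, a period has level bounds $[-H,H]$, and its nodes have $D_t=0$.

\emph{Tests.} A test is a period of capacity $0$. To prescribe the cumulative production $w\in[0,H]$ on a branch of the lattice, the test has three parallel nodes on that branch, with $D_t=0$, $w+H$ and $w-H$. They have the same predecessors and successors. Every feasible policy must then have $X_t=w$. A scenario that uses only the test nodes with $D_t=0$ is called \emph{plain}. In a plain scenario, tests do not restrict the perfect-information plan. The other test nodes can only increase $\phi$. So a policy that does not distinguish parallel test nodes attains its maximal regret on a plain scenario.

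\emph{Rounds.} A round starts with a period of capacity $1$ and unit cost $K+1$, in which the planner chooses $x\in\{0,1\}$. The lattice then branches on $\sigma\in\{0,1\}$. Three periods of capacity $1$ follow, with unit costs $K+2$, $K$ and $K+1$. Tests prescribe the production since the start of the round after these periods. It is $1,2,2$ if $\sigma=0$. If $\sigma=1$, it is free after the first period and then $1,2$. Both values of $x$ are feasible. The least cost of the round is $2K+2$ if $\sigma=x$, and $2K+1$ in case of a \emph{mismatch} $\sigma\ne x$.

\emph{Variables.} The variables are treated in the order of their quantifiers. For an existential variable, the lattice branches on its value $\tau\in\{0,1\}$. For a universal variable, a round is played, and $\tau=\sigma$. Variable $i$ is then recorded in three \emph{writing periods} with numbers $r=3i-2,\,3i-1,\,3i$. Writing period $r$ has unit cost $r$, capacity $6$ and level bounds $[-H,4r]$. The cumulative demands $D^{(r)}$ in the three periods are $\tau$, $1-2\tau$ and $\tau-1$. A test forbids the planner to produce in them, which is feasible since at most $2i$ units have been produced so far. Afterwards, the lattice forgets $\tau$. Give the positive literal of variable $i$ the index $s=3i-2$ and the negative literal the index $s=3i-1$. Then
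\[
\Lambda_s:=\sum_{r\le s}D^{(r)}
\]
is the truth value of the literal with index $s$.

\emph{Clauses.} Next, $k$ rounds are played, and the lattice remembers their outcomes $\sigma$, which select a clause. It then branches on the index $s$ of a literal of this clause. Two periods of capacity $Y=18n^2$ follow, with unit costs $K+1$ and $K$. Tests force the planner to produce $2(s+1)^2$ units in the first and $Y-2(s+1)^2$ units in the second. The last period has capacity $0$, level bounds $[0,H]$ and $D_T=4s+2\le Y$. The lattice and all numbers are of polynomial size.

In a plain scenario, a feasible plan produces at least $4s+2$ units. At most $4r+D^{(r)}$ of them come from the first $r$ writing periods. Every unit produced outside the first $s$ writing periods costs at least $s+1$. Hence
\[
\phi\ \ge\ (s+1)(4s+2)-\sum_{r\le s}\bigl(4r+D^{(r)}\bigr)=2(s+1)^2-\Lambda_s .
\]
Equality is attained by producing up to the level bound in the first $s$ writing periods and the rest in writing period $s+1$. Each of these amounts lies in $[1,6]$.

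Let $R_0$ be $KY$ plus $2K+2$ times the number of rounds. In a plain scenario, the regret is then at least
\[
R_0+\Lambda_s-(\text{number of mismatches}),
\]
with equality if each round is completed at least cost. If the formula is true, an adversary can avoid mismatches, follow a winning existential strategy and select a true literal. Thus $R^*\ge R_0+1$. If the formula is false, let the planner follow a winning universal strategy and then select a false clause, as long as no mismatch occurs. Either $\Lambda_s=0$ or a mismatch occurs, so $R^*\le R_0$. Since $R_0$ is polynomially bounded, the accuracy $\eps=1/(R_0+1)$ separates the two cases.
\end{proof}

\section{Discussion}\label{sec:discussion}

The lower bounds \eqref{eq:V} were constructed for every feasible plan, not only for optimal ones. The method therefore accommodates further requirements on the policy. For example, worst-case cost and maximal regret are compared in \cite{SKNK}. For an integer instance, an attainable cap on the worst-case cost can be imposed by adding $C_t$ to the state and forbidding final states above the cap. The proof of Theorem~\ref{thm:main} then gives the factor $1+\eps$ relative to the best policy that obeys the cap.

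The results have several limitations. The constants have not been optimized, and the exponent is too large for direct use of Algorithm~\ref{alg}. The running time for integer instances is polynomial in the magnitude of the numbers, not in their binary length. For real data, this corresponds to the additive term in Theorem~\ref{thm:box}. The proofs use that the price is one-dimensional and that storage is limited only by level bounds, so several storages and nonlinear holding costs are not covered. Finally, the reduction in Theorem~\ref{thm:hard} uses integer decisions and correlated demands. Whether interval instances admit a running time that is polynomial in $1/\eps$ remains open.

\section{Conclusion}\label{sec:conclusion}

For one storage with convex production costs, min-max regret over all nonanticipative policies was approximated within any fixed factor $1+\eps$ in polynomial time. The guarantee is purely multiplicative for integer instances with polynomially bounded data. For real interval instances, it carries an additive error that can be made inverse polynomially small relative to the scale of the data. The pump problem of \cite{SKNK} can thus be solved to this accuracy without an affine decision rule. On integer scenario lattices, exact optimization was shown to be strongly PSPACE-hard.

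\end{document}
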